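# Tight Bounds for Estimating the Fréchet Inception Distance on a Prompt List

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Li, Tian and Zhu [CLTZ26] estimate the Fréchet Inception Distance (FID) to error $O(\sqrt{d/n})$ from $n\gtrsim d$ i.i.d. Gaussian samples. This removes the $d^2/n$ bias of the plug-in estimator and the $d^{k+2}/n^{k+1}$ bias of order-$k$ extrapolation. Conditional generators, however, are usually scored on a list of $m$ prompts, with $r$ images per prompt and $n=mr$. We determine how far debiasing can go in this protocol, for $m\gtrsim d$, in a model where each pass through the list is exactly an i.i.d. Gaussian sample. We prove three results.

1. The minimax error is of order $\sqrt{d/n}+\frac{d^2}{m\sqrt n}+d\,(\Theta(d/m))^r$. For fixed $r$, the bias of order-$(r-1)$ extrapolation is therefore a lower bound for every estimator.
2. With one image per prompt and $d\ll n\ll d^3$, the minimax error is $(\frac18+o(1))\frac{d^2}{n}$. The plug-in estimator can be improved by a factor of $2$ and no more.
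3. If the $n$ images may be allocated adaptively, the minimax error is $\Theta(\sqrt{d/n}+\frac{d^2}{m\sqrt n})$ for $m,n\ge d^{1+\Omega(1)}$. Spreading a budget evenly over the prompts can be polynomially suboptimal.

## 1 Introduction

The FID [HRU+17] compares a reference distribution $P$ of image embeddings with the output distribution $Q$ of a generator. If their means and covariances are $(\mu,A)$ and $(\nu,B)$, then
$$\mathrm{FID}(P,Q)=\|\mu-\nu\|_2^2+\mathrm{BW}^2(A,B),\qquad \mathrm{BW}^2(A,B)=\operatorname{Tr}A+\operatorname{Tr}B-2\operatorname{Tr}(A^{1/2}BA^{1/2})^{1/2}.$$
The plug-in estimate of this quantity is badly biased [BSAG18, CF20]. For known $P$ and i.i.d. Gaussian samples, [CLTZ26] analyze a hierarchy of corrections. Constant error takes $d^2$ samples with the plug-in estimator, $d^{3/2}$ with $\mathrm{FID}_\infty$, and $d^{1+1/(k+1)}$ with order-$k$ extrapolation. Their Relative Taylor Debiasing (RTD) needs only $O(d)$, which is optimal.

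Many FID evaluations are not i.i.d. A text-to-image benchmark fixes a list of prompts, and $Q$ is the law of the output on a uniformly random prompt from that list. The evaluator then makes a few passes through the list, often just one. For example, the experiments of [Odu26] use one image for each of 10,800 captions, and 50 images for each of 1,000 classes. Such stratification never increases the variance of a sample mean, so it may look harmless. This leads to our question.

> *How much of the bias of the FID can be removed when samples come from a list of prompts?*

### 1.1 Our results

We draw the $m$ prompts independently from a population, and assume that the output on a random prompt from this population is Gaussian (Model 1). Each pass through the list is then exactly a sample from the model of [CLTZ26]. The target is the FID of the generator on the list. A generator that ignores its prompt gives back the i.i.d. problem.

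1. We prove lower bounds for all estimators that use $r$ passes (Theorem 2), and match them with a polynomial-time jackknife over passes (Theorem 1). For $r=1$ and $r=2$, the minimax rates are those that [CLTZ26] found for the plug-in estimator and for $\mathrm{FID}_\infty$. No fixed $r$ gives constant error with $o(d^{4/3})$ samples.
2. For one pass we find the exact constant (Theorem 3). RTD and the plug-in estimator have the same worst-case error to first order, and their average is asymptotically minimax.
3. We find the rate of the best allocation of $n$ images to prompts (Theorem 4). When $n=m=d^{3/2}$, one image per prompt forces error $\Omega(\sqrt d)$. Repeating some prompts and skipping the others achieves $O(d^{-1/4})$.

**Table 1.** Minimax error from $n$ images, up to constants. The last row assumes $m,n\ge d^{1+\alpha}$ for a fixed $\alpha>0$.

| Sampling scheme | Minimax error | Error is $O(1)$ when |
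|---|---|---|
| i.i.d. Gaussian [CLTZ26] | $\sqrt{d/n}$ | $n\gtrsim d$ |
| One pass | $\sqrt{d/n}+d^2/n$ | $n\gtrsim d^2$ |
| Two passes | $\sqrt{d/n}+d^3/n^2$ | $n\gtrsim d^{3/2}$ |
| $r\ge3$ passes, $r$ fixed | $\sqrt{d/n}+d^2/n^{3/2}+d^{r+1}/n^r$ | $n\gtrsim d^{4/3}$ |
| Best adaptive allocation | $\sqrt{d/n}+d^2/(m\sqrt n)$ | $n\gtrsim d^4/m^2$ |

### 1.2 Our techniques

**A generator that memorizes.** In our hard instance, prompt $i$ returns a stored vector $\pm z_i$ with probability $p_i$, and a fresh Gaussian otherwise. The data depend only on the first $r$ moments of the law of $p_i$, while the next moment moves the FID by about $d^{r+1}/m^r$. Higher Taylor terms could cancel this effect when $m/d$ is only a large constant. We rule this out by rescaling the $p_i$ and applying an inequality for polynomial coefficients.

**An expansion in two variables.** We show that the plug-in score from $m$ prompts and $k$ passes is close to a polynomial in $(1/m,1/k)$. The coefficient of $m^{-a}$ has size about $d^{a+1}$ and degree at most $a$ in $1/k$. Extrapolating in $1/k$ from $L$ passes therefore leaves a bias of $d\,(O(d/m))^L$.

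**Controlling the weights.** The extrapolation weights grow exponentially in $L$. After averaging over subsets of passes, the extrapolation equals a U-statistic on every Taylor term of degree at most $L$. The large weights act only on the remaining terms, which are exponentially small.

### 1.3 Related work

**FID debiasing.** Extrapolation for the FID is due to [CF20], and random matrix corrections to [TC19]. After [CLTZ26], Odunlami [Odu26] gave an exactly unbiased estimator for i.i.d. Gaussian samples. None of these analyses covers stratified sampling, and our lower bounds apply to all of these estimators. From [CLTZ26] we take the resolvent expansion, and the idea of expanding moments over partitions and bounding the coefficients by interpolation.

**Non-identical samples.** The closest sampling model is that of Garg, Pabbaraju, Shiragur and Valiant [GPSV23], who test the average of several discrete distributions from a few draws of each. They show that one draw per source rules out sublinear uniformity testing, while two draws, or a Poisson number, allow it. Our one-pass example is a Gaussian analogue of theirs. It also reflects the classical fact that a variance cannot be estimated without bias from one unit per stratum [Coc77]. For the FID, we show that an obstruction remains at every $r$, and we find its size.

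**Tools.** That $r$ flips per coin reveal only $r$ moments of a population of biases is central to [TKV17]. Moment-matching lower bounds go back to [LNS99]. Our estimator is the generalized jackknife of [SGO71], applied to passes. Koltchinskii [Kol22] analyzes such estimators for smooth covariance functionals of i.i.d. data.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm tr}$ for the operator, Frobenius and trace norms. For a random variable $\xi$, let $[\xi]_p=(\mathbb E|\xi|^p)^{1/p}$. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to universal constants, unless a subscript shows a dependence. We fix a sufficiently large universal constant $C_0$, and assume $m\ge C_0d$ unless stated otherwise. We set
$$v_m=\sqrt{d/m}+d^2/m^{3/2}.$$

### 2.2 Problem definition

**Model 1.** The reference $P=\mathcal N(\mu,A)$ is known. An unknown distribution $\Pi$ over probability measures on $\mathbb R^d$ satisfies $\mathbb E_{Q\sim\Pi}\,Q=\mathcal N(\nu,B)$, where $A,B\preceq I$ and $\|\mu-\nu\|_2\le1$. The output laws $Q_1,\dots,Q_m$ of the prompts are i.i.d. from $\Pi$ and are not observed. Given them, the $s$-th request to prompt $i$ returns an independent sample $X_{is}\sim Q_i$. *Pass* $s$ is $(X_{is})_{i\in[m]}$.

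**Problem 1.** Let $D=\mathrm{FID}(P,\frac1m\sum_iQ_i)$. Output $\widehat D$ such that $\mathbb P[|\widehat D-D|>\epsilon]\le\frac13$ for every instance of Model 1. The probability is over the list and the samples.

Let $\mathcal R(m,r)$ be the infimum of the $\epsilon$ achievable with $r$ passes. Let $\mathcal R^\star(m,n)$ be the infimum achievable with $n$ adaptively chosen requests. Clearly $\mathcal R^\star(m,mr)\le\mathcal R(m,r)$.

We write $D_\infty=\mathrm{FID}(P,\mathcal N(\nu,B))$ for the FID on the whole population of prompts. This is what an i.i.d. method estimates from one pass.

**Fact 1** ([CLTZ26, Theorem 3 and Proposition 1]). From $n\ge C_0d$ i.i.d. samples of $\mathcal N(\nu,B)$, RTD estimates $D_\infty$ to error $O(\sqrt{d/n})$ with probability $0.9$, after taking the median of a constant number of runs. For $n\ge d$, no estimator guarantees error below $\sqrt{d/(128n)}$ with probability $\frac23$.

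### 2.3 Bounds on Wishart matrices

Write $X_{is}=\nu+B^{1/2}g_{is}$, filling in the component of $g_{is}$ in $\ker B$ with an independent standard Gaussian. Then each $g_{is}\sim\mathcal N(0,I)$, and the *rows* $(Q_i,(g_{is})_s)$ are i.i.d. For $s\ge1$, define
$$Y_{is}=g_{is}g_{is}^\top-I,\qquad H_s=\frac1m\sum_iY_{is},\qquad u_s=\frac1m\sum_ig_{is}.$$
Let $Y_{i0},H_0,u_0$ be the conditional expectations of these quantities given $\mathcal F=\sigma(Q_1,\dots,Q_m)$.

**Fact 2.** There is a universal $K\ge1$ such that, for all $s\ge0$ and $\ell\le m$,
$$\Big[\big\|\textstyle\sum_{i\le\ell}Y_{is}\big\|_{\rm op}\Big]_{16d}\le K\sqrt{d\max\{\ell,d\}},\qquad \big[\|Y_{is}\|_{\rm tr}\big]_{16d}\le K^2d,\qquad \big[\|u_s\|_2\big]_{16d}\le K\sqrt{d/m}.$$

For $s\ge1$, this follows by integrating standard Gaussian tail bounds [Ver18, Theorems 3.1.1 and 4.6.1]. Jensen's inequality extends it to $s=0$ and to convex combinations over $s$. We put $\rho=K\sqrt{d/m}$, and take $C_0$ large enough that $\rho\le\frac1{100}$.

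## 3 A Two-Variable Expansion of the Plug-In Estimator

Let $\widehat d_{m,k}$ be the FID between $P$ and the empirical distribution of the first $k$ passes, and let $\widehat d_{m,\infty}=D$. The goal of this section is the following statement.

**Proposition 1.** Let $1\le L\le2d$. There is a polynomial $\Psi(x,y)$ of degree less than $L$ in each variable, not depending on $m$, such that $\Psi(0,y)=D_\infty$ and, for all $k\in\mathbb N\cup\{\infty\}$,
$$\mathbb E\big|\widehat d_{m,k}-\Psi(1/m,1/k)\big|\lesssim v_m+d\,(Cd/m)^L.$$

We prove it after bounding the Taylor remainder, the fluctuations of the Taylor terms, and their means.

### 3.1 A global remainder bound

For $H\succeq-I$, let $F(H)=\mathrm{BW}^2(A,B^{1/2}(I+H)B^{1/2})$. Define
$$S=(B^{1/2}AB^{1/2})^{1/2}\preceq I,\qquad R_t=(tI+S^2)^{-1},\qquad U_t=SR_t^{1/2},\qquad V_t=U_tHU_t.$$
The Taylor terms of $F$ are $q_0=F(0)$, $q_1(H)=\langle B-S,H\rangle$, and
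$$q_j(H)=\frac{2(-1)^j}{\pi}\int_0^\infty t^{1/2}\operatorname{Tr}(R_tV_t^j)\,dt\qquad(j\ge2).\tag{1}$$
We use three facts from [CLTZ26, Lemmas 2 and 3]. The right side of (1) at $j=1$ equals $-\langle S,H\rangle$. The quadratic term satisfies $0\le q_2(H)\le\frac14\|H\|_{\rm F}^2$. Finally,
$$F(H)=q_0+\langle B,H\rangle-2\operatorname{Tr}(S(I+H)S)^{1/2}+2\operatorname{Tr}S.\tag{2}$$

Let $q_j[M_1,\dots,M_j]$ be the symmetric multilinear form of $q_j$. A *word* is an expression $\operatorname{Tr}(M_{\sigma(1)}N_1\cdots M_{\sigma(j)}N_j)$, where $\sigma$ is a permutation and the $N_a$ are deterministic with $\|N_a\|_{\rm op}\le1$. We have $\|U_t\|_{\rm op}\le1$ and $\|U_tR_tU_t\|_{\rm op}\le\min\{\frac1{4t},\frac1{t^2}\}$. Hence, for $j\ge1$, the form $q_j[\cdot]$ is an integral of words against a signed measure of total mass at most $2$. In particular,
$$|q_j[M_1,\dots,M_j]|\le2\|M_1\|_{\rm tr}\prod_{a\ge2}\|M_a\|_{\rm op}.\tag{3}$$

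**Lemma 1.** For all $H\succeq-I$ and $L\ge1$, we have $0\le F(H)-\sum_{j<2L}q_j(H)\le\operatorname{Tr}H^{2L}$.

*Proof.* Note that $I+V_t\succeq I-U_t^2=tR_t\succ0$, and that $tI+S(I+H)S=R_t^{-1/2}(I+V_t)R_t^{-1/2}$. Inserting $\sqrt x=\frac1\pi\int_0^\infty(1-\frac t{t+x})t^{-1/2}dt$ into (2) gives
$$F(H)=q_0+\langle B,H\rangle+\frac2\pi\int_0^\infty t^{1/2}\operatorname{Tr}\big(R_t((I+V_t)^{-1}-I)\big)\,dt.$$
Write $(I+V_t)^{-1}=\sum_{j<2L}(-V_t)^j+Z_t$, where $Z_t=V_t^{2L}(I+V_t)^{-1}\succeq0$. The finite sum produces the Taylor terms. Since $\|U_t\|_{\rm op}^2\le\frac1{1+t}$,
$$0\le t\operatorname{Tr}(R_tZ_t)\le\operatorname{Tr}((I+V_t)Z_t)=\operatorname{Tr}V_t^{2L}\le(1+t)^{-2}\operatorname{Tr}H^{2L}.$$
The claim follows from $\frac2\pi\int_0^\infty t^{-1/2}(1+t)^{-2}dt=1$. ∎

### 3.2 Fluctuations of the Taylor terms

Call a random symmetric matrix $M'$ a *perturbation* of $M$ if $[\|M'-M\|_{\rm tr}]_{8d}\le3\rho^2$. This notion accounts for centering by an unknown mean. If $M$ is a convex combination of the $H_s$, then Fact 2 gives $[\|M'\|_{\rm op}]_{8d}\le2\rho$.

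**Lemma 2.** Let $1\le j\le4d$. Let $M_1,\dots,M_j$ be fixed convex combinations of $H_0,H_1,\dots$, and let $M_a'$ be a perturbation of $M_a$. Then
$$\big[\,q_j[M_1',\dots,M_j']-\mathbb E\,q_j[M_1,\dots,M_j]\,\big]_2\lesssim25^{-j}v_m.$$

*Proof.* Replace $M_a'$ by $M_a$ one argument at a time. By (3) and Hölder's inequality, the total change has $[\cdot]_2$-norm at most $6j\rho^2(2\rho)^{j-1}\lesssim25^{-j}v_m$.

It remains to bound the standard deviation of a word $f$ in $M_1,\dots,M_j$. Write $M_a=M_a^-+Z_a/m$, where $Z_a$ is the contribution of row $1$, and let $f^-$ be the same word in the $M_a^-$. The Efron–Stein inequality gives $\operatorname{Var}f\le m\,\mathbb E(f-f^-)^2$. Expand $f-f^-$ over the nonempty set $J$ of arguments that take the value $Z_a/m$.

If $J=\{a\}$, the term is $\frac1m\operatorname{Tr}(Z_aN)$, where $N$ is independent of row $1$ and $[\|N\|_{\rm op}]_2\le\rho^{j-1}$. For fixed $N$, the Gaussian variance formula and Jensen's inequality give $\mathbb E\,(\operatorname{Tr}Z_aN)^2\le2d\|N\|_{\rm op}^2$. So the term has norm at most $\sqrt{2d}\,\rho^{j-1}/m$.

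If $|J|\ge2$, Fact 2 and Hölder's inequality bound the norm by $\rho^{2|J|}\rho^{j-|J|}\le\rho^{j+2}$. Since $\sqrt m\rho^4=K^4d^2/m^{3/2}$,
$$\sqrt{\operatorname{Var}f}\le j\sqrt{2d/m}\,\rho^{j-1}+\mathbf 1_{j\ge2}\,2^j\rho^{j-2}K^4d^2/m^{3/2}\lesssim25^{-j}v_m.\qquad∎$$

### 3.3 Means of the Taylor terms

Let $\overline H_k$ and $\overline u_k$ be the averages of $H_s$ and $u_s$ over $s\in[k]$. Set $\overline H_\infty=H_0$ and $\overline u_\infty=u_0$.

**Lemma 3.** Let $1\le j\le4d$. There are polynomials $b_{ja}$ of degree at most $a$, not depending on $m$, such that for all $k\in\mathbb N\cup\{\infty\}$,
$$\mathbb E\,q_j(\overline H_k)=\sum_{j/2\le a<j}\frac{b_{ja}(1/k)}{m^a},\qquad |b_{ja}(1/k)|\le C^jd^{a+1}.$$

*Proof.* Let $Z_i=\frac1k\sum_{s\in[k]}Y_{is}$, or $Z_i=Y_{i0}$ if $k=\infty$. These matrices are i.i.d. with mean zero. Expand $\psi(\ell)=\mathbb E\,q_j(\sum_{i\le\ell}Z_i)$ multilinearly, and group the terms by which arguments use the same row. This gives
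$$\psi(\ell)=\sum_\pi\ell(\ell-1)\cdots(\ell-|\pi|+1)\,c_\pi.$$
Here $\pi$ ranges over partitions of $[j]$ without singletons. The number $c_\pi$ is a fixed linear function of the tensor product of $\mathbb E Z_1^{\otimes h}$ over the block sizes $h$ of $\pi$.

Group the terms of $\mathbb E Z_1^{\otimes h}$ in the same way, by which factors use the same pass. A pattern with $l\ge1$ distinct passes has weight $k(k-1)\cdots(k-l+1)/k^h$. So $\mathbb E Z_1^{\otimes h}$ is a polynomial in $1/k$ of degree at most $h-1$. Its constant term is $\mathbb E[Y_{11}\otimes\cdots\otimes Y_{1h}]=\mathbb E Y_{10}^{\otimes h}$, which is the value at $k=\infty$.

Thus $c_\pi$ has degree at most $j-|\pi|$ in $1/k$. Let $b_{ja}(1/k)$ be the coefficient of $\ell^{j-a}$ in $\psi$. It vanishes unless $1\le j-a\le j/2$. Only partitions with $|\pi|\ge j-a$ contribute to it, so its degree is at most $a$. The identity follows from $\mathbb E\,q_j(\overline H_k)=m^{-j}\psi(m)$.

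For the size bound, let $w=\lceil d/j\rceil$, so that $d\le jw\le5d$. By (3) and Fact 2, $|\psi|\le\Lambda:=2d(3Kd)^j$ at the points $0,w,\dots,jw$. Newton's interpolation formula gives $\psi(wx)=\sum_{l=0}^j\delta_l\binom xl$ with $|\delta_l|\le2^l\Lambda$. For complex $|x|\le j$, we have $|\binom xl|\le\binom{j+l-1}{l}\le2^{j+l}$. Hence $|\psi(z)|\le2\cdot8^j\Lambda$ on the disc $|z|\le d$. Cauchy's estimate bounds the coefficient of $z^{j-a}$ by $4(24K)^jd^{a+1}$. ∎

Summing these bounds shows that, for $L\le2d$ and every $k$,
$$\sum_{j<2L}\ \sum_{L\le a<j}|b_{ja}(1/k)|\,m^{-a}\le d\,(Cd/m)^L.\tag{4}$$

*Proof of Proposition 1.* Take $\Psi(x,y)=D_\infty+\sum_{1\le j<2L}\sum_{a<L}b_{ja}(y)x^a$, with $b_{ja}=0$ outside the range of Lemma 3. For every $k$, including $k=\infty$,
$$\widehat d_{m,k}=\|\mu-\nu-B^{1/2}\overline u_k\|_2^2+F(\overline H_k-\overline u_k\overline u_k^\top).\tag{5}$$
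All errors below are in expected absolute value. The first term is within $O(\rho)=O(v_m)$ of $\|\mu-\nu\|_2^2$. The argument of $F$ is a perturbation of $\overline H_k$. By Lemma 1, truncating $F$ below degree $2L$ costs at most $d(2\rho)^{2L}$. By Lemma 2, replacing all Taylor terms by $\mathbb E\,q_j(\overline H_k)$ costs $O(v_m)$. Finally, (4) bounds the terms omitted from $\Psi$. ∎

## 4 Estimation via a Jackknife over Passes

Let $r\le2^d$ and $L=\min\{r,\lceil\log_2(2dr)\rceil\}$, so that $L\le2d$. Divide the passes into groups of size $L$. At most half of the passes are left over, and discarding them changes only constants, so we assume that none are.

For a function $f$ and matrices $M=(M_1,\dots,M_r)$, let $\mathcal Jf(M)$ be the average over groups $G$ of
$$\frac1{L!}\sum_{\emptyset\ne T\subseteq G}(-1)^{L-|T|}\,|T|^L\,f\Big(\frac1{|T|}\sum_{s\in T}M_s\Big).\tag{6}$$
Let $\widehat\nu$ be the mean of all samples, and let $\widehat B_s=\frac1m\sum_i(X_{is}-\widehat\nu)(X_{is}-\widehat\nu)^\top$. Our estimator is
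$$\widehat D=\|\mu-\widehat\nu\|_2^2+\mathcal J\big[\mathrm{BW}^2(A,\cdot)\big](\widehat B_1,\dots,\widehat B_r).\tag{7}$$
It evaluates $\mathrm{BW}^2$ at most $2^L\le4dr$ times per group, so it runs in polynomial time.

**Lemma 4.** Let $w_k$ be the total weight in (6) of the sets of size $k$.

(a) We have $\sum_k|w_k|\le6^L$, and $\sum_kw_kb(1/k)=b(0)$ for every polynomial $b$ of degree less than $L$.

(b) For $f=q_j$ with $j\le L$, expression (6) is the average of $q_j[M_{s_1},\dots,M_{s_j}]$ over distinct $s_1,\dots,s_j\in G$.

*Proof.* First, $\sum_k|w_k|\le2^LL^L/L!\le(2e)^L$. For $0\le a<L$, the sum $\sum_T(-1)^{L-|T|}|T|^{L-a}$ counts surjections $[L-a]\to G$. It equals $L!$ if $a=0$, and $0$ otherwise, which proves (a).

For (b), write $|T|^Lq_j(\frac1{|T|}\sum_{s\in T}M_s)=\sum_{s\in T^L}q_j[M_{s_1},\dots,M_{s_j}]$. Inclusion–exclusion leaves exactly the tuples $s$ that list every element of $G$. ∎

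**Theorem 1.** Let $m\ge C_0d$, $1\le r\le2^d$ and $n=mr$. Under Model 1, the estimator (7) satisfies
$$\mathbb E|\widehat D-D|\lesssim\sqrt{\frac dn}+\frac{d^2}{m\sqrt n}+d\Big(\frac{Cd}m\Big)^r.$$
By Markov's inequality, the same bound holds for $\mathcal R(m,r)$.

*Proof.* The first two terms of the bound sum to $v_m/\sqrt r$. Let $\delta=\overline u_r-u_0$. The samples are independent given $\mathcal F$, so $\mathbb E\|\delta\|_2^2\le d/n$. The mean terms of $\widehat D$ and $D$ differ by at most $\|\delta\|_2(2+\|\overline u_r\|_2+\|u_0\|_2)$, which has expectation $O(\sqrt{d/n})$.

For the covariance terms, put $H_s(u)=H_s-u_su^\top-uu_s^\top+uu^\top\succeq-I$. Let $\widehat H_s=H_s(\overline u_r)$ and $\widetilde H_s=H_s(u_0)$. Both are perturbations of $H_s$. By (5) and (7), we must bound $\mathcal JF(\widehat H)-F(\widetilde H_0)$.

Truncate $F$ below degree $2L$. By Lemmas 1 and 4(a), this costs at most $(6^L+1)\,d\,(2\rho)^{2L}$ in expectation, and the constant term cancels. It remains to bound
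$$e_j=\mathcal Jq_j(\widehat H)-q_j(\widetilde H_0),\qquad 1\le j<2L.$$

*Degrees $j\le L$.* We have $\|\widehat H_s-\widetilde H_s\|_{\rm tr}\le\|\delta\|_2(2\|u_s\|_2+\|\overline u_r\|_2+\|u_0\|_2)$. By Lemma 4(b), (3) and Hölder's inequality,
$$\mathbb E|\mathcal Jq_j(\widehat H)-\mathcal Jq_j(\widetilde H)|\le8j\rho(2\rho)^{j-1}\sqrt{d/n}.$$
Given $\mathcal F$, the matrices $\widetilde H_1,\dots,\widetilde H_r$ are i.i.d. with mean $\widetilde H_0$. So, conditionally, $\mathcal Jq_j(\widetilde H)$ is an average of $r/L$ independent U-statistics with mean $q_j(\widetilde H_0)$. A U-statistic of order $j$ on $L$ observations has at most $j/L$ times the variance of its kernel [Hoe48]. The law of total variance and Lemma 2 give
$$\mathbb E\big(\mathcal Jq_j(\widetilde H)-q_j(\widetilde H_0)\big)^2\le\frac jr\operatorname{Var}q_j[\widetilde H_1,\dots,\widetilde H_j]\lesssim\frac jr\,25^{-2j}v_m^2.$$
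Hence $\sum_{j\le L}\mathbb E|e_j|\lesssim v_m/\sqrt r$.

*Degrees $L<j<2L$.* By Lemmas 2 and 3, $e_j$ is within expected distance $O(6^L25^{-j}v_m)$ of
$$\sum_kw_k\,\mathbb E\,q_j(\overline H_k)-\mathbb E\,q_j(H_0)=\sum_am^{-a}\Big(\sum_kw_kb_{ja}(1/k)-b_{ja}(0)\Big).$$
These distances sum to $O(4^{-L}v_m)=O(v_m/\sqrt r)$. The terms with $a<L$ vanish by Lemma 4(a). By (4), the other terms total at most $(6^L+1)\,d\,(Cd/m)^L$.

Enlarging $C$, we have shown $\mathbb E|\widehat D-D|\lesssim v_m/\sqrt r+d(Cd/m)^L$. If $L=r$, this is the claim. Otherwise $2^L\ge2dr$. Taking $C_0\ge2C$ then gives $d(Cd/m)^L\le d\,(Cd/m)\,2^{1-L}\le Cd/n$, which is $O(\sqrt{d/n})$. ∎

## 5 Information-Theoretic Lower Bounds

Our hard instances have $\mu=\nu=0$ and $A=B=I$. Given a distribution $\lambda$ on $[0,1]$, draw $p_i\sim\lambda$ and $z_i\sim\mathcal N(0,I)$ independently, and set
$$Q_i=p_i\,\mathrm{Unif}\{z_i,-z_i\}+(1-p_i)\,\mathcal N(0,I).\tag{8}$$
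This is an instance of Model 1 for every $\lambda$. With $W_i=z_iz_i^\top-I$, we have
$$u_0=0,\qquad H_0=\frac1m\sum_ip_iW_i,\qquad D=F(H_0)=\operatorname{Tr}\phi(H_0),\qquad\phi(x)=(\sqrt{1+x}-1)^2.$$
Here $q_0=q_1=0$, and $q_j(H)=-2\binom{1/2}j\operatorname{Tr}H^j$ for $j\ge2$.

### 5.1 A bound for every allocation

**Proposition 2.** Let $n\ge d$. If $m\ge C_0d$, then $\mathcal R^\star(m,n)\gtrsim\sqrt{d/n}+\frac{d^2}{m\sqrt n}$. If $m\le d/2$, then $\mathcal R^\star(m,n)\gtrsim d/\sqrt n$.

*Proof.* The term $\sqrt{d/n}$ is Fact 1, with $\Pi$ a point mass. For the other bounds, take all $p_i$ equal to $p$ in (8). We compare $p=\frac12$ with $p=\frac12+\eta$, where $\eta=\frac1{20\sqrt n}$.

Let $W=\frac1m\sum_iW_i$ and $D(p)=\operatorname{Tr}\phi(pW)$. Since $\phi$ is convex and $\phi(0)=0$,
$$D(\tfrac12+\eta)-D(\tfrac12)\ge2\eta\,D(\tfrac12).\tag{9}$$
Also $\phi(x)\ge x^2/6$ on $[-1,1]$.

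Suppose $m\ge C_0d$. By Fact 2, $\|W\|_{\rm op}\le2$ with probability at least $0.99$. The Carbery–Wright inequality [CW01] states that a nonzero polynomial $f$ of degree $4$ in Gaussians has $\mathbb P[|f|\le t\,\mathbb E|f|]\lesssim t^{1/4}$. Apply it to $\|W\|_{\rm F}^2$, whose mean is $d(d+1)/m$. We get $D(\frac12)\gtrsim d^2/m$ with probability at least $0.9$.

If instead $m\le d/2$, then $W$ has at least $d/2$ eigenvalues equal to $-1$. In this case $D(\frac12)\ge d/48$ always.

Each request uses one $\mathrm{Ber}(p)$ coin to choose a component of (8), and nothing else depends on $p$. The two laws of the $n$ coins have KL divergence at most $4n\eta^2=0.01$. By Pinsker's inequality, they can be coupled to agree with probability at least $0.9$. Use the same $z_i$ and the same remaining randomness in both instances.

Now take any procedure that solves Problem 1. With probability at least $1-\frac23-0.1-0.1>0$, it gives the same output in both instances, that output is within $\epsilon$ of both targets, and the lower bound on $D(\frac12)$ holds. On this event, (9) gives $\epsilon\ge\eta D(\frac12)$. ∎

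### 5.2 A bound for $r$ passes

**Theorem 2.** For all $m\ge C_0d$ and $r\ge1$, with $n=mr$,
$$\mathcal R(m,r)\gtrsim\sqrt{\frac dn}+\frac{d^2}{m\sqrt n}+d\Big(\frac{cd}m\Big)^r.$$

*Proof.* Proposition 2 gives $\mathcal R(m,r)\gtrsim v_m/\sqrt r$. Let $c_1=6^{-4}44^{-2}$, $c=c_1/2$ and $\Gamma=d(c_1d/m)^r$. Let $C_1\ge2$ be a large constant.

If $\Gamma\le C_1v_m$, the third term is $2^{-r}\Gamma\lesssim v_m/\sqrt r$, and we are done. So assume $\Gamma>C_1v_m$. Since $\Gamma\le2^{-r}d\,v_m$, this forces $d\ge4$ and $r\le d$. We show that $\mathcal R(m,r)\ge\Gamma/4$.

*Two instances with the same data law.* Let $\theta\in[0,1]$. For $\iota\in\{0,1\}$, let $\lambda_\iota$ put mass $2^{-r}\binom{r+1}l$ at $\frac{\theta l}{r+1}$, for each $l\in\{0,\dots,r+1\}$ of parity $\iota$. Integration against $\lambda_0-\lambda_1$ is a multiple of a finite difference of order $r+1$. So the first $r$ moments agree, and the moments of order $r+1$ differ in absolute value by
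$$2^{-r}(r+1)!\Big(\frac\theta{r+1}\Big)^{r+1}\ge\Big(\frac\theta{2e}\Big)^{r+1}.$$
Given $p_i$, the probability of any event concerning $X_{i1},\dots,X_{ir}$ is a polynomial in $p_i$ of degree at most $r$. Rows are independent, so the data have the same law under $\lambda_0$ and $\lambda_1$.

*Separating the targets.* Let $a_\iota(\theta)=\sum_{j<4r}\mathbb E\,q_j(H_0)$ under $\lambda_\iota$. By homogeneity, $\Delta=a_0-a_1$ is a polynomial in $\theta$ of degree less than $4r$, and its coefficient $\Delta_{r+1}$ comes from $q_{r+1}$ alone.

Expand $\operatorname{Tr}H_0^{r+1}$ over tuples of rows. A tuple has the same expectation in both instances unless all of its $r+1$ entries are equal. Therefore
$$|\Delta_{r+1}|\ge2\Big|\binom{1/2}{r+1}\Big|\,(2e)^{-(r+1)}\,m^{-r}\,\big|\mathbb E\operatorname{Tr}W_1^{r+1}\big|.$$
The eigenvalues of $W_1$ are $\|z_1\|_2^2-1\ge-1$ and $d-1$ copies of $-1$. Applying Jensen's inequality to the positive part of the first, and using $d\ge4$,
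$$\mathbb E\operatorname{Tr}W_1^{r+1}\ge(d-1)^{r+1}-d\ge(d/2)^{r+1}.$$
Since $|\binom{1/2}j|\ge4^{-j}$ and $16e<44$, we obtain $|\Delta_{r+1}|\ge44^{-2r}d(d/m)^r$.

By Bernstein's inequality, a polynomial of degree $N$ bounded by $1$ on $[0,1]$ is bounded by $(3+2\sqrt2)^N$ on the ellipse $|z|+|z-1|\le3$. This ellipse contains the unit disc, so all coefficients of the polynomial are at most $6^N$. Hence some $\theta\in[0,1]$ has $|\Delta(\theta)|\ge6^{-4r}|\Delta_{r+1}|\ge\Gamma$. Fix this $\theta$.

*Concentration of the targets.* Apply Lemma 1 with $L=2r$, and then Lemma 2. In either instance,
$$\mathbb E|D-a_\iota(\theta)|\le Cv_m+d\rho^{4r}\le\frac{C\,\Gamma}{C_1}+\Gamma\Big(\frac{K^4d}{c_1m}\Big)^r\le\frac\Gamma{50},$$
once $C_1$ and $C_0$ are large. So $|D-a_\iota(\theta)|<\Gamma/4$ with probability at least $0.92$.

An estimator with accuracy $\Gamma/4$ would satisfy $|\widehat D-a_\iota(\theta)|<\Gamma/2$ with probability above $\frac12$ in instance $\iota$. These two events are disjoint, and $\widehat D$ has the same law in both instances. This is a contradiction. ∎

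## 6 The Cost of Uniform Allocation

### 6.1 The exact constant for one pass

**Theorem 3.** If $m/d\to\infty$ and $m/d^3\to0$, then $\mathcal R(m,1)=(\frac18+o(1))\frac{d^2}m$. This is attained by the average of RTD and the plug-in estimator. Each of those two has worst-case error $(\frac14+o(1))\frac{d^2}m$.

*Proof.* In this regime $v_m+d^3/m^2=o(d^2/m)$. Apply Proposition 1 with $L=2$, for which $\Psi(x,y)=D_\infty+b_{21}(y)x$, and apply Fact 1. With probability at least $0.9-o(1)$, and up to errors $o(d^2/m)$,
$$\mathrm{RTD}=D_\infty,\qquad D=D_\infty+\frac{\mathbb E\,q_2(Y_{10})}m,\qquad\widehat d_{m,1}=D_\infty+\frac{\mathbb E\,q_2(Y_{11})}m.$$
The quadratic form $q_2$ is nonnegative, hence convex. So
$$0\le\mathbb E\,q_2(Y_{10})\le\mathbb E\,q_2(Y_{11})\le\tfrac14d(d+1),$$
which gives all the upper bounds.

For the lower bounds, use (8) with $p_i\equiv0$ and with $p_i\equiv1$. In both cases the data are i.i.d. from $\mathcal N(0,I)$. The value of $\mathbb E\,q_2(Y_{10})$ is $0$ in the first case and $d(d+1)/4$ in the second. No estimator can be within less than half of this gap of both targets. The plug-in estimator misses the first by the whole gap, and RTD misses the second by the whole gap. ∎

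### 6.2 The best allocation

The third term of Theorem 2 arises because no prompt is used more than $r$ times. We can avoid it with the same budget by sampling a sublist repeatedly and extrapolating in both variables of $\Psi$.

**Theorem 4.** Fix $\alpha>0$. For all sufficiently large $d$ and all $m,n\in[d^{1+\alpha},2^d]$,
$$\mathcal R^\star(m,n)\asymp_\alpha\sqrt{\frac dn}+\frac{d^2}{m\sqrt n}.$$
A non-adaptive allocation attains this rate.

*Proof.* The lower bound is Proposition 2. For the upper bound, let $L=1+\lceil1/\alpha\rceil$. Then $d(Cd/\ell)^L\lesssim_\alpha d/\ell$ whenever $\ell\gtrsim_\alpha d^{1+\alpha}$.

If $n\ge Lm$, apply Theorem 1 with $r=\lfloor n/m\rfloor\ge L$. Its third term is at most $2^{L-r}d(Cd/m)^L\lesssim_\alpha2^{-r}d/m\lesssim\sqrt{d/n}$.

If $n<Lm$, let $\ell=\lfloor n/L^2\rfloor$, and make $L$ passes through the first $L\ell\le m$ prompts. For $h,k\in[L]$, compute $\widehat d_{h\ell,k}$ from the first $h\ell$ prompts and the first $k$ passes. Let $\widehat\Psi$ be the polynomial of degree less than $L$ in each variable that takes these values at the points $(\frac1{h\ell},\frac1k)$. Run RTD on the first pass, and output
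$$\mathrm{RTD}+\widehat\Psi(1/m,0)-\widehat\Psi(0,0).$$

By Proposition 1, the polynomial $(x,y)\mapsto(\widehat\Psi-\Psi)(x/\ell,y)$ has expected absolute value $O_\alpha(v_\ell)$ on the fixed grid $\{(1/h,1/k)\}$. So its coefficients have expected absolute value $O_\alpha(v_\ell)$. Its values at $(\ell/m,0)$ and $(0,0)$ therefore differ by $O_\alpha(\frac\ell mv_\ell)$ in expectation.

Proposition 1 also gives $\mathbb E|D-\Psi(1/m,0)|\lesssim_\alpha v_m$ and $\Psi(0,0)=D_\infty$. By Fact 1 and Markov's inequality, with probability at least $\frac23$ the error is
$$O_\alpha\Big(\sqrt{d/n}+\frac\ell m\,v_\ell+v_m\Big)=O_\alpha\Big(\sqrt{d/n}+\frac{d^2}{m\sqrt n}\Big).$$
The last step uses $\ell\asymp_\alpha n$ and $m>n/L$. ∎

## 7 Discussion

**Scope.** Our results concern the FID on the given list. If the target is the population value $D_\infty$, the guarantee of [CLTZ26] applies to any single pass. Theorems 1 and 2 match up to constants when $r$ is fixed or $m\ge d^{1+\Omega(1)}$. Otherwise they can differ in the base of the exponential. Our upper bounds need $m\ge C_0d$, and we have not optimized $C_0$. They do not cover ImageNet's 1,000 classes with $d=2048$, where we prove only the $d/\sqrt n$ lower bound.

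**A possible trace in existing experiments.** The following observation is not one of our results. Condition on the list, and let $Z_1,\dots,Z_n$ be the deviations of the samples' second moments from the pooled second moment. They are independent, and $\sum_a\mathbb E Z_a=0$. For a quadratic form $q$, put $\tau=\frac1n\sum_a\mathbb E\,q(Z_a)$ and $\beta=\frac1n\sum_aq(\mathbb E Z_a)$. The average $\overline Z$ of a random subset of size $\ell$ satisfies
$$\mathbb E\,q(\overline Z)=\frac\tau\ell-\Big(1-\frac1\ell\Big)\frac\beta{n-1}.$$
To second order, extrapolating over shuffled subsets of a balanced pool therefore undershoots by $\beta/(n-1)$.

The five plug-in errors in Table 6 of [CLTZ26] equal $37/N-0.12$ to within $0.01$, where $N$ is the sample size in thousands. The negative intercept is about as large as the errors of all their debiased estimators at 50K, which range from $0.08$ to $0.14$. Class-balanced held-out blocks would produce this pattern. That paper does not say how class labels were drawn, so we offer this only as a possible explanation.
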